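# Optimal Link Rate Selection Without Statistical Assumptions on the Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter has to choose among $n$ rates using only success/failure feedback. Gupta, Eryilmaz and Srikant proved that Modified Thompson Sampling (MTS) has logarithmic regret for this problem when the channel states are i.i.d., and later algorithms attain the optimal constant $C(\theta)$ under the same assumption. We show that this constant can be attained with no statistical model of the channel. One anytime algorithm with $O(n)$ storage has regret at most $(C(\theta)+\epsilon)\log T+O(\mathbb E[(1+\sigma)16^{\log^*\sigma}])$ on every channel, even one that reacts to past transmissions. Here $\sigma$ measures how far the cumulative success counts stray from the frequencies $\theta$. The optimal constant therefore holds for every deterministic sequence with limiting frequencies, for Markov and mixing channels with unknown parameters, and under jamming of $o(T)$ slots. MTS, by contrast, can have almost linear regret on a two-state Markov channel. We also prove that a factor exponential in the iterated logarithm $\log^*\sigma$ is unavoidable.**

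***Index Terms*—Link Rate Selection, Regret Minimization, Correlated Fading, Individual Sequences.**

## I. Introduction

A wireless link that receives only acknowledgments must find its best rate by trial and error. The sharpest guarantees for this task assume that the channel is redrawn independently in every slot. Real links violate this assumption: a blockage lasts for many slots, and interference may respond to earlier transmissions. We ask whether the guarantees depend on independence, or only on how often each rate would have succeeded.

Gupta, Eryilmaz and Srikant [1] studied i.i.d. channels with success probabilities $\theta$. Their main theorem bounds the regret of MTS by $(1+\epsilon)C_{\rm MTS}(\theta)\log T+O(n/\epsilon^2)$. The KL-R-UCB algorithm of Combes et al. [2] has the same leading constant. Neither algorithm uses the fact that higher rates succeed less often, as later variants of Thompson sampling do (see [3], [4]). With this ordering, the best possible constant is the value $C(\theta)\le C_{\rm MTS}(\theta)$ of a linear program (see [3], [5], [6]). General algorithms for structured bandits attain such constants under regularity conditions (see [7], [8]). All of these regret constants are proved for i.i.d. observations.

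Less is known under dependence. Logarithmic regret has been obtained for Markov rewards (see [9], [10]) and $\varphi$-mixing rewards (see [11]). These policies are tuned with bounds on the dependence, and the bounds enter the leading constant. Corruption-robust algorithms pay a term polynomial in the number of corrupted slots (see [13]–[15]). Closest to our setting, Seldin and Slivkins [12] obtain polylogarithmic regret on deterministic sequences in which one action eventually leads by a linear margin. Fan and Glynn [16] show that standard asymptotically optimal policies are fragile under misspecification, and they restore robustness by enlarging the constant. We know of no earlier policy that keeps the optimal constant under unknown dependence.

This paper makes the following contributions:

- We show that, for any $a<1$, MTS can have regret $\Omega(T^{a})$ on a two-state Markov channel (see Section III-A).
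- We design an algorithm, Randomized Auditing of Rates (RAR), whose regret on every channel is at most
$$(C(\theta)+\epsilon)\log T+K\,\mathbb E\big[(1+\sigma)16^{\log^*\sigma}\big].$$
Here $\sigma$ is the burstiness defined in (1), and $K$ depends only on the rates, $\theta$ and $\epsilon$. The algorithm knows only the rates. The logarithmic term disappears in the bounded-regret regime of [1] (see Sections III-C and IV, Theorem 1).
- We deduce regret $(C(\theta)+o(1))\log T$ for deterministic, mixing and jammed channels (see Section IV-A).
- We prove that the factor $16^{\log^*\sigma}$ is necessary up to its base, and that the mixing exponent we require is sharp (see Section V, Theorems 3 and 4).

On i.i.d. channels our leading constant improves on [1] and equals the known optimum. The new content is that it holds without independence, together with the price of a burst. Our constant $K$ is large, and we do not claim to improve the additive term of [1].

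## II. Model and Problem Statement

There are $n\ge2$ rates, scaled so that $0\le r_1<\dots<r_n=1$. In slot $t\ge1$ the channel has a state $h(t)\in\{0,\dots,n\}$, and $Y_j(t)=\mathbb I\{j\le h(t)\}$ indicates whether rate $r_j$ would succeed. The transmitter picks an index $i(t)$ and observes only $X(t)=Y_{i(t)}(t)$.

A *channel* is any rule, deterministic or random, that generates $h(t)$. It may depend on all past transmissions. Let $\mathscr G_t$ be generated by $h(t)$ and everything that happened before slot $t$. Our only requirement is that the transmitter's coin tosses in slot $t$ are independent of $\mathscr G_t$.

Let $\Theta$ be the set of $\theta\in[0,1]^n$ with $\theta_1\ge\dots\ge\theta_n$ for which $\mu_j=r_j\theta_j$ has a unique maximizer $i^*$. Write $\mu^*=\mu_{i^*}>0$, $\Delta_j=\mu^*-\mu_j$ and $\Delta=\min_{j\ne i^*}\Delta_j$. For a reference vector $\theta\in\Theta$ we bound two regrets:
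$$R_\theta(T)=\mathbb E\sum_{t\le T}\Delta_{i(t)},\qquad 
G(T)=\mathbb E\Big[\max_j\sum_{t\le T}r_jY_j(t)-\sum_{t\le T}r_{i(t)}X(t)\Big].$$
The first is the regret of [1]. The second is the throughput actually lost against the best fixed rate in hindsight.

Let $W_j(t)=\sum_{u\le t}(Y_j(u)-\theta_j)$. In the spirit of Cruz's traffic constraints [17], the *burstiness* of the channel at tolerance $\delta>0$ is
$$\sigma_\delta(T)=\max_{j}\max_{t\le T}\big(|W_j(t)|-\delta t\big)^+ .\tag{1}$$

Logarithms are natural unless a base is shown. The iterated logarithm $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. We put $\phi_\kappa(x)=(1+x)\kappa^{\log^*x}$.

Let $D$ be the Bernoulli KL divergence, and let $d(x,u)=D(x,u)$ for $x<u$ and $d(x,u)=0$ otherwise. Put $\mathcal J^*=\{l\ne i^*:r_l>\mu^*\}$, and $u_l=\mu^*/r_l$ for $l\in\mathcal J^*$. Define
$$C(\theta)=\min_{w\ge0}\Big\{\sum_{j\in\mathcal J^*}w_j\Delta_j:\ \sum_{j\in\mathcal J^*,\,j\le l}w_j\,d(\theta_j,u_l)\ge1\ \text{ for all }l\in\mathcal J^*\Big\}.\tag{2}$$
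The point $w_l=1/D(\theta_l,u_l)$ is feasible, and its cost is the constant $C_{\rm MTS}(\theta)$ of [1, Theorem 1].

The two constants can differ by a factor of order $n$. Take $r_1=1/2$ and $\theta_1=1$, with $r_j\ge0.9$ and $\theta_j\le1/4$ for $j\ge2$. The single weight $w_2=1/D(1/4,1/2)$ is feasible, so $C(\theta)<4$, whereas $C_{\rm MTS}(\theta)\ge0.3(n-1)$.

## III. Algorithms

We first show that MTS cannot provide the guarantee we want. We then list the obstacles and present RAR.

### A. Modified Thompson sampling

MTS records the successes $S_j$ and failures $F_j$ at each rate. In every slot it draws independent $B_j\sim{\rm Beta}(S_j+1,F_j+1)$ and transmits at the rate that maximizes $r_jB_j$.

Take $(r_1,r_2)=(1/4,1)$. Let $h(t)$ be the stationary Markov chain on $\{0,2\}$ that changes state with probability $\rho\in(0,1)$ in each slot. Then $\theta=(1/2,1/2)$ and $r_2\theta_2>r_1$, which is the bounded-regret regime of [1]. Adding a zero rate that always succeeds, as in [1], would not affect MTS.

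**Proposition 1.** *For every $a<1$ there is $\rho\in(0,1)$ such that, on this channel, both regrets of MTS are $\Omega(T^a)$.*

*Proof.* Let $L=\lceil2048\log T\rceil$. Consider the event that the first $L$ slots are in state $0$ and that, for every $k\ge1$, at least $k/4$ of the next $k$ slots are in state $2$. It has probability at least $c(\rho)(1-\rho)^L$ with $c(\rho)>0$. Indeed, by the law of large numbers the number of visits to state $2$ minus $k/4$ is almost surely bounded below, and a long initial run in state $2$ has positive probability. Condition on a channel path in this event.

In each of the last $\lfloor L/2\rfloor$ slots of the initial fade, $F_2<L/8$ implies $F_2<F_1$, and then rate $2$ is chosen with probability at least $1/2$. So for large $L$, the fade ends with $F_2\ge L/8$ with probability at least $1/2$. Assume that it does.

Suppose rate $1$ was used in slots $L+1,\dots,L+k$, where $k\ge0$. Then $S_2=0$, $S_1+1\ge(k+1)/4$ and $S_1+F_1\le L+k$. Put $x=(S_1+1)/(8(L+k+1))$, so that $Lx\ge\min\{k+1,L\}/64$. In the next slot,
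$$\mathbb P(B_1\le x)=\mathbb P\big({\rm Bin}(S_1+F_1+1,x)\ge S_1+1\big)\le(e/8)^{S_1+1}\le2^{-(k+1)/4},$$
$$\mathbb P(B_2>x/4)=(1-x/4)^{F_2+1}\le e^{-\min\{k+1,L\}/2048}.$$
If neither of these independent events occurs, rate $1$ is used again. The product over $0\le k<T$ of $(1-2^{-(k+1)/4})(1-e^{-\min\{k+1,L\}/2048})$ is bounded below by a positive absolute constant.

Thus rate $1$ is used in all of the slots $L+1,\dots,T$ with probability $\Omega((1-\rho)^L)$. On this event both losses are $\Omega(T)$. Neither loss is ever negative, since rate $2$ is at least as good as rate $1$ in every slot. A small enough $\rho$ gives the claim. ☐

### B. Challenges

1) Observations made at different times need not be comparable. In Proposition 1, MTS compares old failures of one rate with recent successes of another.

2) The frequencies may converge arbitrarily slowly, so the algorithm cannot rely on a tolerance that shrinks at a preset speed. RAR instead lets the evidence it actually collects determine how long it stops exploring.

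3) Near time $t$, any $o(t)$ consecutive slots may be unrepresentative, so each round of measurements must be spread over order $t$ slots. Logarithmic regret allows only $O(1)$ probes per round on average, yet a safe change of rate takes order $\log t$ probes. RAR bridges this gap in $O(\log^*t)$ rounds.

### C. Randomized Auditing of Rates

*Frame* $m\ge0$ consists of the slots $2^m,\dots,2^{m+1}-1$. The algorithm holds an *incumbent* index $i$. To run frame $m$ with *intensities* $x_1,\dots,x_n$, it makes each slot, independently, a *probe* at rate $r_j$ with probability $x_j2^{-m}$. All other slots use $r_i$. Let $N_j$ count the probes at $r_j$ in that frame and $S_j$ the successful ones, and put $\hat\theta_j=S_j/N_j$, with $0/0=0$. Unspecified intensities are zero, and ties are broken by a fixed rule.

Put $b_s=16+\log^*s$. Let $s_0$ be the least integer such that $n\max\{s^2,2b_s^2\}\le2^s$ for all $s\ge s_0$. This ensures that the probe probabilities below sum to at most one.

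**Algorithm 1** Randomized Auditing of Rates (RAR)

Transmit at $r_n$ before frame $s_0$, and set $i=n$. Then repeat the following *cycle*, where $s$ is its first frame and $b=b_s$.

1) (Listen) Run one frame with no probes. Let $v$ be its average throughput, and let $\mathcal J=\{j\ne i:r_j>v\}$. If $\mathcal J=\emptyset$, end the cycle.

2) (Pilot) Run one frame with $x_j=\sqrt b$ for $j\in\mathcal J$. Set $g_j=\hat\theta_j$.

3) (Audit) Let $w$ solve
$$\min_{w\in[0,b]^{\mathcal J}}\sum_{j\in\mathcal J}w_j(v-r_jg_j)\quad\text{s.t.}\quad\sum_{j\in\mathcal J,\,j\le l}w_j\,d(g_j,v/r_l)\ge1\quad(l\in\mathcal J),\tag{3}$$
with $w=0$ if (3) is infeasible. Run one frame with $x_j=bw_j+\sqrt b$ for $j\in\mathcal J$. From this frame compute
$$Z=\min_{l\in\mathcal J}\sum_{j\in\mathcal J,\,j\le l}N_j\,d(\hat\theta_j,v/r_l).$$
The audit *passes* if $Z\ge b/2$ and every $N_j\le b^3$.

4) (Rest) If the audit passes, run $\lfloor(\min\{Z,b\}-\sqrt b)/\log2\rfloor$ frames with no probes, and end the cycle.

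5) (Appeal) Otherwise let $y_1=b$ and $y_{k+1}=e^{\sqrt{y_k}}$. For $k=1,2,\dots$, run one frame with all $n$ intensities equal to $\min\{y_k,s^2\}$, and call $\arg\max_jr_j\hat\theta_j$ its *winner*.
   - If $y_k\ge s^2$, this round is *final*. Make the winner the incumbent and end the cycle.
   - If $y_k<s^2$ and the winner is $i$, end the cycle.

RAR keeps $O(n)$ numbers between slots and needs $O(n)$ operations per slot. In addition, it solves at most $\log_2T$ linear programs with at most $n$ variables by time $T$.

Several ingredients have precedents. Fixed sampling probabilities on geometrically growing epochs are used in [14], and the robustness of Bernoulli sampling against adaptive adversaries is studied in [18]. Estimating a plan and then verifying a candidate follows [19]. Tower-like schedules and $\log^*$ round complexities occur in noisy computation and best-arm identification (see [20], [21]).

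## IV. Performance Analysis: An Upper Bound

Fix $\theta\in\Theta$ and $\epsilon>0$, and write $C=C(\theta)$. A tolerance $\eta\le\Delta/20$ will be chosen in Lemma 4, and we set $\delta=\eta/4$. The constants $K_1,K_2,\dots$, and the meaning of "large $s$", depend only on the rates, $\theta$ and $\epsilon$. They never depend on the channel.

**Definition 1.** *(**Good frames and clean cycles**) Let $\theta^{(m)}_j$ be the average of $Y_j$ over frame $m$. The frame is good if $|\theta^{(m)}_j-\theta_j|\le\eta$ for all $j$. A cycle is clean if all its frames are good.*

**Definition 2.** *(**Accurate samples**) Rate $j$ is accurate in a frame with $x_j>0$ if $|N_j-x_j|\le2\eta x_j$ and $|S_j-x_j\theta_j|\le2\eta x_j$. In that case $|\hat\theta_j-\theta_j|\le4\eta/(1-2\eta)\le5\eta$.*

**Definition 3.** *(**Cost and weight**) The cost $V$ of a cycle is the sum of all intensities in its pilot and appeal frames, plus $\sum_jx_j(\Delta_j+2\eta)$ for its audit frame. The weight of frame $s$ is $\psi(s)=2^{s+2b_s}$.*

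We first bound the length of a cycle. Since $e^{\sqrt y}\ge2y$ for $y\ge16$, we have $y_k\ge2^{k-1}b$. The numbers $z_k=\sqrt{y_k}/4$ satisfy $z_{k+1}=e^{2z_k}/4$ and $z_2>\log4$, so $z_{k+1}\ge e^{z_k}$ for $k\ge2$. An appeal therefore has at most $2+\log^*s$ rounds. A rest has at most $b/\log 2$ frames. Hence the next cycle starts at a frame $s'$ with
$$s<s'\le s+2b_s,\qquad b_{s'}\le b_s+1,\qquad\psi(s')\le4\cdot2^{s'-s}\psi(s),\tag{4}$$
where the second inequality uses $s+2b_s\le e^s$.

The following lemma takes the place of independence. It uses only the transmitter's own randomness.

**Lemma 1.** *Condition on the history at the start of frame $m$. For all numbers $a_j,c_j\ge0$, with $0^0=1$,*
$$\mathbb E\Big[\mathbb I\{\text{good}\}\prod_ja_j^{S_j}c_j^{N_j-S_j}\Big]\le\max_{p\in[0,1]^n,\ \|p-\theta\|_\infty\le\eta}\exp\sum_jx_j\big(p_ja_j+(1-p_j)c_j-1\big).\tag{5}$$
*Moreover, for $x>0$, the probability that the frame is good and some rate with $x_j\ge x$ is inaccurate is at most $\pi(x)=4ne^{-\eta^2x/4}$.*

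*Proof.* Let $L_t$ equal $a_j$ if slot $t$ is a successful probe at $r_j$, $c_j$ if it is a failed probe at $r_j$, and $1$ if it is not a probe. Then $\mathbb E[L_t\mid\mathscr G_t]=1+\zeta_t\le e^{\zeta_t}$, where
$$\zeta_t=2^{-m}\sum_jx_j\big(Y_j(t)a_j+(1-Y_j(t))c_j-1\big)$$
is $\mathscr G_t$-measurable. So the product of $L_te^{-\zeta_t}$ over the frame has mean at most $1$. The sum of $\zeta_t$ over the frame is the exponent in (5) at $p=\theta^{(m)}$. This proves (5).

For the second claim, fix $j$, let $\lambda=\pm\eta/2$, and take $(a_j,c_j)=(e^\lambda,1)$ or $(e^\lambda,e^\lambda)$. Set all other factors to $1$. Since $e^\lambda-1\le\lambda+\lambda^2$, Markov's inequality bounds each of the four deviations in Definition 2, jointly with the frame being good, by $e^{-\eta^2x_j/4}$. Now sum over $j$. ☐

Since $10\eta<\Delta$, the winner of an appeal round in which all rates are accurate is $i^*$. For a round with intensity $x$, conditionally on its start, we get
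$$\mathbb P(\text{the frame is good and the winner is not }i^*)\le\pi(x).\tag{6}$$

We now split the regret. Fix $T$, and put $M=\lfloor\log_2T\rfloor$ and $\sigma=\sigma_\delta(T)$. The channel after slot $T$ affects neither regret nor $\sigma$, so we may redefine it. In the rest of frame $M$ and in each later frame, if the interval has length $L$, let rate $j$ succeed in exactly its first $\lfloor\theta_jL\rfloor$ slots. By (1), every frame then satisfies
$$2^m|\theta^{(m)}_j-\theta_j|\le2\sigma+3\delta2^m+1.$$
Consequently,
$$\text{frame }m\text{ is good whenever }2^m\ge(2\sigma+1)/\delta.\tag{7}$$

By (1) and $2\delta\le\Delta$, no fixed rate earns more than $2\sigma$ above rate $i^*$ up to time $T$. It therefore suffices to bound $\mathbb E\sum_{t\le T}\ell(t)$ for the two choices
$$\ell(t)=\mathbb E[\Delta_{i(t)}\mid\mathscr G_t]\qquad\text{and}\qquad\ell(t)=\mathbb E[r_{i^*}Y_{i^*}(t)-r_{i(t)}X(t)\mid\mathscr G_t].$$
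In both cases $\ell(t)\le1$. If the incumbent is $i^*$, the sum of $\ell(t)$ over any part of a frame is at most $\sum_jx_j$. Over a whole good frame it is also at most $\sum_jx_j(\Delta_j+2\eta)$.

Let $m_0\ge s_0$ be such that Lemmas 2 and 4 below hold for all $s\ge m_0$. Number the cycles that start at or after frame $m_0$ by $c=1,2,\dots$, and let $s_c$, $I_c$ and $V_c$ be their first frames, incumbents and costs. Then $s_1\le m_0+2b_{m_0}$. Cycle $c$ has fewer than $2^{s_{c+1}}\le\psi(s_c)$ slots. Thus
$$\sum_{t\le T}\ell(t)\le2^{s_1}+2nb_M^2+\Sigma_1+\Sigma_2+\Sigma_3,\tag{8}$$
where
$$\Sigma_1=\sum_{c\text{ not clean}}\psi(s_{c+1}),\qquad
\Sigma_2=\sum_c\psi(s_c)\,\mathbb I\{I_c\ne i^*\},\qquad
\Sigma_3=\sum_{c:\,s_c\le M}V_c\,\mathbb I\{I_c=i^*,\ c\text{ clean}\}.$$
The term $2nb_M^2$ is needed only if $T$ falls inside the audit frame of a clean cycle with incumbent $i^*$. We bound the three sums in turn.

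For the first sum, let $m^*$ be the least integer $m\ge m_0$ that satisfies the inequality in (7). A cycle that is not clean starts before $m^*$, so $s_{c+1}\le m^*+2b_{m^*}$. The $s_{c+1}$ are distinct, and $\psi(s+1)\ge2\psi(s)$. Also $2^{m^*}=O(1+\sigma)$ and $\log^*m^*\le\log^*\sigma+O(1)$. Hence
$$\Sigma_1\le2\psi(m^*+2b_{m^*})\le8\cdot2^{m^*}16^{b_{m^*}}\le K_1\phi_{16}(\sigma).\tag{9}$$

For the second sum, we show that a wrong incumbent is removed faster than the frames grow.

**Lemma 2.** *Condition on the history at the start of a cycle with first frame $s$ and incumbent $i$. Let $s'$ and $i'$ be those of the next cycle. For large $s$,*
$$\mathbb E\big[\psi(s')\,\mathbb I\{\text{clean},\ i'\ne i^*\}\big]\le\tfrac12\psi(s)\,\mathbb I\{i\ne i^*\}+2^{-s}.$$

*Proof.* Suppose first that $i\ne i^*$ and the listening frame is good. Then
$$v\le\mu_i+\eta\le\mu^*-\eta\le r_{i^*}(\theta_{i^*}-\eta).\tag{10}$$
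In particular $i^*\in\mathcal J$, and the cycle does not end in step 1. So a clean cycle can end with $i'\ne i^*$ in only three ways.

*Case 1: $i\ne i^*$ and the audit passes.* Put $u=v/r_{i^*}<1$. Passing requires $Z>0$, so we may assume $u>0$. For a vector $q$ with entries in $[0,u]$, define
$$\Pi_q=\prod_{j\in\mathcal J,\,j\le i^*}\Big(\frac{q_j}{u}\Big)^{S_j}\Big(\frac{1-q_j}{1-u}\Big)^{N_j-S_j}.$$
By (10) and the ordering of $\theta$, every $p$ in (5) has $p_j\ge u$ for $j\le i^*$. Therefore
$$p_j\frac{q_j}u+(1-p_j)\frac{1-q_j}{1-u}-1=\frac{(p_j-u)(q_j-u)}{u(1-u)}\le0.$$
Lemma 1 gives $\mathbb E[\mathbb I\{\text{audit frame good}\}\Pi_q]\le1$, conditionally on the start of the audit.

For $q_j=\min\{\hat\theta_j,u\}$ we have $\log\Pi_q=\sum_{j\in\mathcal J,\,j\le i^*}N_jd(\hat\theta_j,u)\ge Z$. When all $N_j\le b^3$, this $q$ lies in a set of at most $b^{7n}$ vectors that is fixed at the start of the audit. On passing, $2^{s'-s}\le8e^{Z-\sqrt b}$. So this case contributes at most $8b^{7n}e^{-\sqrt b}$ to the mean of $2^{s'-s}$.

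*Case 2: $i\ne i^*$ and $i$ wins a non-final appeal round.* By (6), this case contributes at most $\sum_{k\ge1}2^{3+k}\pi(2^{k-1}b)$ to the mean of $2^{s'-s}$.

Both contributions tend to $0$ as $b\to\infty$, so their sum is at most $1/8$ for large $s$. By (4), this gives the first term of the lemma.

*Case 3: the final appeal round has a wrong winner.* By (4) and (6), this case contributes at most $4\cdot2^{2b}\psi(s)\pi(s^2)$ to the left side of the lemma. This is at most $2^{-s}$ for large $s$. ☐

Let $U_c=\psi(s_c)\mathbb I\{I_c\ne i^*\}$, which is bounded for each $c$. Since $s_c\ge c$, Lemma 2 gives
$$\mathbb EU_{c+1}\le\tfrac12\mathbb EU_c+2^{-c}+\mathbb E[\psi(s_{c+1})\mathbb I\{c\text{ not clean}\}].$$
Summing over finitely many $c$, rearranging and passing to the limit, we obtain
$$\mathbb E\Sigma_2\le2(\mathbb EU_1+1+\mathbb E\Sigma_1)\le K_2\,\mathbb E\phi_{16}(\sigma).\tag{11}$$

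For the third sum, we need the plan computed from the pilot frame to remain efficient in the audit frame.

**Lemma 3.** *For every $\gamma>0$, the following holds for all small enough $\eta$ and all large enough $b$. Let $i=i^*$ and $|v-\mu^*|\le\eta$, and let $g_j,g_j'\in[0,1]$ be within $5\eta$ of $\theta_j$ for $j\in\mathcal J$. Then (3) is feasible, and every solution satisfies*
$$\sum_{j\in\mathcal J}w_j(\Delta_j+2\eta)\le C+\gamma,\qquad\sum_{j\in\mathcal J,\,j\le l}w_j\,d(g'_j,v/r_l)\ge1-\gamma\quad(l\in\mathcal J).$$

*Proof.* All limits are as $\eta\to0$, uniformly in $v,g,g'$. For small $\eta$, the set $\mathcal J$ is either $\mathcal J^*$ or $\mathcal J^*\cup\{z\}$, where $z\ne i^*$ and $r_z=\mu^*$.

For $l\in\mathcal J^*$ we have $u_l\in(0,1)$. So both $d(g_j,v/r_l)$ and $d(g'_j,v/r_l)$ tend to $d(\theta_j,u_l)$.

If $z$ is present, it is the smallest element of $\mathcal J$, and its constraint involves only $w_z$. Here $\theta_z<1$, while $u=v/r_z$ tends to $1$ from below. Uniformly for $x$ near $\theta_z$, we have $d(x,u)=(1-x)\log\frac1{1-u}+O(1)$. Hence $d(g_z,u)\to\infty$ and $d(g'_z,u)/d(g_z,u)\to1$.

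Let $w^*$ solve (2). A multiple $(1+o(1))w^*$, extended by $w_z=1/d(g_z,u)=o(1)$ if $z$ is present, is feasible for (3) once $b\ge\|w^*\|_\infty+1$. The cost coefficients $v-r_jg_j$ tend to $\Delta_j\ge\Delta>0$. So the solutions of (3) are bounded independently of $b$, and they satisfy $\sum_jw_j(\Delta_j+2\eta)\le C+o(1)$.

Because these solutions are bounded, replacing $g$ by $g'$ changes each constraint $l\in\mathcal J^*$ by $o(1)$. It changes the constraint for $z$ by a factor $1+o(1)$. ☐

**Lemma 4.** *For all small enough $\eta$ the following holds. Condition on the history at the start of a cycle with incumbent $i^*$. For large $s$,*
$$\mathbb E[V\,\mathbb I\{\text{clean}\}]\le(C+\epsilon/2)\,\mathbb E[s'-s]\log2 .$$

*Proof.* Choose $\gamma<1/4$ with $(C+\gamma)/(1-\gamma)^2<C+\epsilon/4$. Let $\eta\le\min\{\gamma/2,\Delta/20\}$ be small enough for Lemma 3. If the cycle ends in step 1, then $V=0$. Otherwise let $A$ be the event that all rates in $\mathcal J$ are accurate in both the pilot and the audit.

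Suppose the cycle is clean and $A$ holds. In the audit, $(1-\gamma)bw_j\le N_j\le b^3$. Lemma 3 with $g'=\hat\theta$ gives $Z\ge(1-\gamma)^2b>b/2$. So the audit passes, and
$$V\le(C+\gamma)b+3n\sqrt b,\qquad(s'-s)\log2\ge(1-\gamma)^2b-\sqrt b.$$
For large $s$, this yields $V\le(C+\epsilon/4)(s'-s)\log2$.

By Lemma 1, the probability that the cycle is clean and $A$ fails is at most $2\pi(\sqrt b)$. The pilot, the audit and the first appeal round together cost at most $3nb^2$. Appeal round $k+1$ is reached only if $i^*$ loses the non-final round $k$. By (6), clean cycles in which $A$ fails therefore contribute at most
$$6nb^2\pi(\sqrt b)+\sum_{k\ge1}ne^{\sqrt{y_k}}\pi(y_k)$$
to the expected cost. This tends to $0$ as $b\to\infty$, because $y_k\ge2^{k-1}b$. For large $s$ it is below $(\epsilon/4)\log2$. Since $s'-s\ge1$, the lemma follows. ☐

The event $\{s_c\le M,\ I_c=i^*\}$ is known at the start of cycle $c$. The cycles with $s_c\le M$ have total length at most $M+2b_M$ frames. Lemma 4 now gives
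$$\mathbb E\Sigma_3\le(C+\epsilon/2)(\log T+2b_M).\tag{12}$$
Since $b_M^2=o(\log T)$, the terms with $b_M$ in (8) and (12) total at most $(\epsilon/2)\log T+K_3$.

Finally, suppose that $r_n\theta_n>r_{n-1}$, so that $i^*=n$. Require also $\eta\le\mu^*-r_{n-1}$. A clean cycle with incumbent $n$ then has $v\ge r_{n-1}$ and ends in step 1. So $\Sigma_3=0$, and the term $2nb_M^2$ in (8) is not needed.

Together, (8), (9), (11) and (12) prove our main result.

**Theorem 1.** *For every $\theta\in\Theta$ and $\epsilon>0$ there are $\delta>0$ and $K<\infty$, depending only on the rates, $\theta$ and $\epsilon$, such that for every channel and every $T\ge1$, RAR satisfies*
$$\max\{R_\theta(T),G(T)\}\le(C(\theta)+\epsilon)\log T+K\,\mathbb E\Big[(1+\sigma_\delta(T))\,16^{\log^*\sigma_\delta(T)}\Big].$$
*If $r_n\theta_n>r_{n-1}$, the bound holds without the logarithmic term.*

### A. Discussion

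The channel enters Theorem 1 only through its burstiness, so applications need no further analysis of the algorithm. For a channel that does not depend on the transmitter, let $\alpha(k)$ be its strong mixing coefficient. This is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $t$, all events $A$ determined by the states up to $t$, and all events $B$ determined by the states from $t+k$ on.

**Corollary 1.** *Let $\theta\in\Theta$. In each case below, both regrets of RAR are at most $(C(\theta)+o(1))\log T$, and they are bounded above by a constant if $r_n\theta_n>r_{n-1}$.*

*(a) The channel is a deterministic sequence with $\frac1t\sum_{u\le t}Y_j(u)\to\theta_j$ for all $j$, at any speed.*

*(b) The channel does not depend on the transmitter, $\mathbb EY_j(t)=\theta_j$ for all $j$ and $t$, and $\alpha(k)=O(k^{-a})$ for some $a>1$.*

*(c) A jammer who observes past transmissions overwrites a channel from (a) or (b) in at most $f(t)$ of the first $t$ slots, for every $t$, where $f(t)=o(t)$ is deterministic.*

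*Proof.* Put $\sigma_\delta=\sup_T\sigma_\delta(T)$. By Theorem 1, it suffices to show that $\mathbb E\phi_{16}(\sigma_\delta)<\infty$ for each $\delta\in(0,1]$. In case (a), $\sigma_\delta$ is a finite number.

In case (b), we may assume $a\le2$, and we set $\alpha(0)=1$. We use the classical fourth-moment argument (see [22]). It rests on Ibragimov's inequality [23]: two variables bounded by $1$, measurable with respect to a past and a future separated by a lag $k$, have covariance at most $4\alpha(k)$ in absolute value.

Let $t_1\le\dots\le t_4$ have largest consecutive gap $k$. Splitting the product at that gap gives
$$\Big|\mathbb E\prod_{l=1}^4(Y_j(t_l)-\theta_j)\Big|\le4\alpha(k)+16\,\alpha(t_2-t_1)\,\alpha(t_4-t_3).$$
There are at most $3t(k+1)^2$ such quadruples in $[1,t]$. Hence $\mathbb EW_j(t)^4=O(t^{4-a})$, and $\mathbb P(|W_j(t)|>\delta t/2)=O(t^{-a})$.

If $\sigma_\delta>x$, then $|W_j(t)|>\delta t$ for some $j$ and some $t>x$. For large $x$, some point $t'$ of the grid $\{\lceil(1+\delta/8)^k\rceil\}$ lies in $[t,(1+\delta/4)t]$, and there $|W_j(t')|>\delta t'/2$. A union bound over the grid gives $\mathbb P(\sigma_\delta>x)=O(x^{-a})$. This suffices, because $\phi_{16}(x)=x^{1+o(1)}$.

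In case (c), the burstiness at tolerance $\delta$ is at most that of the unjammed channel at tolerance $\delta/2$, plus the constant $\sup_t(f(t)-\delta t/2)^+$. ☐

Case (a) covers almost every path of every stationary ergodic channel with success probabilities $\theta$. Case (b) covers i.i.d. channels and all stationary, irreducible, aperiodic finite-state Markov and hidden Markov channels. In particular, RAR has bounded regret on the channel of Proposition 1. In case (c), a jammer may corrupt $T/\log T$ slots without changing the leading term of the bound.

## V. Performance Analysis: Lower Bounds

We examine the leading constant, the burst term and the mixing condition in turn. The bounds apply to all policies that do not know $T$, whatever their complexity.

### A. The leading constant

This bound is known (see [3], [5], [6]). We include a derivation to confirm that (2) is the right program.

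Call a policy *uniformly good* if, for every $\lambda\in\Theta$ and $a>0$, it has $R_\lambda(T)=o(T^a)$ on the i.i.d. channel $\lambda$. Let $T_j$ count the uses of $r_j$ up to time $T$. The change-of-measure inequality of [5], [6] states that such a policy satisfies
$$\liminf_{T\to\infty}\frac{\sum_j\mathbb E_\theta[T_j]\,D(\theta_j,\lambda_j)}{\log T}\ge1$$
whenever $i^*$ is suboptimal under $\lambda\in\Theta$.

For $l\in\mathcal J^*$ and $u$ slightly above $u_l$, take $\lambda_j=\max\{\theta_j,u\}$ for $j\le l$ and $\lambda_j=\theta_j$ for $j>l$. Then $\lambda\in\Theta$ has optimal index $l$, and $\lambda_{i^*}=\theta_{i^*}$. Letting $u\downarrow u_l$, we see that every finite limit point $w$ of $(\mathbb E_\theta T_j/\log T)_{j\ne i^*}$ satisfies
$$\sum_{j\le l,\ j\ne i^*}w_j\,d(\theta_j,u_l)\ge1\qquad(l\in\mathcal J^*).$$

It remains to remove the weights outside $\mathcal J^*$. We may assume $\mathcal J^*\ne\emptyset$, since otherwise $C(\theta)=0$. Let $f=\min\mathcal J^*$, and consider $j\ne i^*$ with $r_j\le\mu^*$, so that $j<f$. Put $\beta=(u_f-\theta_j)^+/(u_f-\theta_f)\in[0,1]$. Then $\beta\Delta_f=(\mu^*-r_f\theta_j)^+\le\Delta_j$.

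For each $l\in\mathcal J^*$, the function $d(\cdot,u_l)$ is convex and vanishes on $[u_f,1]$, so $d(\theta_j,u_l)\le\beta\,d(\theta_f,u_l)$. Deleting $w_j$ and adding $\beta w_j$ to $w_f$ thus preserves the constraints and does not raise the cost. This gives the following.

**Theorem 2 (known).** *On the i.i.d. channel $\theta\in\Theta$, every uniformly good policy has $\liminf_{T\to\infty}R_\theta(T)/\log T\ge C(\theta)$.*

### B. The price of a burst

One might expect a burst of size $\sigma$ to cost only $O(\sigma)$. We show that this is incompatible with logarithmic regret, whatever the leading constant. A policy that recovers so quickly must sometimes increase its probing sharply within a short interval, and a channel can trigger that increase at little cost in burstiness.

Assume $r_{n-1}>0$, fix $0<p^-<r_{n-1}<p^+<1$, and let $\theta^\pm=(1,\dots,1,p^\pm)$. The optimal index is $n$ for $\theta^+$ and $n-1$ for $\theta^-$. Fix $\delta\in(0,1]$, and put $\beta=\delta/16$, $\kappa=(1+\beta)^{1/4}$ and $\rho=p^-/p^+$. Suppose that some policy and some constant $K$ satisfy
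$$R_\theta(T)\le K\log T+K\,\mathbb E\phi_\kappa(\sigma_\delta(T))\qquad\text{for }\theta=\theta^+\text{ and }\theta=\theta^-,\tag{13}$$
for all $T$ and all channels with independent slots that do not depend on the transmitter. We derive a contradiction.

For a set $A$ of slots, let $\mathbb P_A$ be the following channel. Slots are independent, the rates below $r_n$ always succeed, and $r_n$ succeeds with probability $p^+$ in $A$ and $p^-$ elsewhere. By Hoeffding's inequality,
$$\xi=\sup_t\Big(\Big|\sum_{u\le t}(Y_n(u)-\mathbb EY_n(u))\Big|-\delta t/2\Big)^+$$
has an exponential tail, uniformly in $A$. So (13) has two consequences, with a constant $K'$ independent of $A$.

(i) If $|A\cap[1,t]|\le\delta t/2$ for all $t$, the burstiness relative to $\theta^-$ is at most $\xi$. The expected number of uses of $r_n$ up to $T$ is then at most $K'(1+\log T)$.

(ii) If $A$ contains all slots after $t\ge1$, the burstiness relative to $\theta^+$ is at most $t+\xi$. The expected number of slots up to $T$ that do not use $r_n$ is then at most $K'(\log T+t\kappa^{\log^*t})$.

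We construct a set $A$ that violates (i), one window at a time. A window that starts at a real time $t$ has $J=\lfloor\frac12\log^*t\rfloor$ blocks $(t_k,t_{k+1}]$, where $t_k=(1+\beta)^kt$ and $0\le k<J$. The next window starts at $t_J$. We start the first window late enough for all the estimates below to hold.

Suppose $A\cap[1,t]$ has been chosen. Let $\mathbb Q$ be the channel obtained by adding all slots after $t$ to this set. Let $H_k$ count the uses of $r_n$ in $(t,t_k]$. By the choice of $\kappa$, we have $t\kappa^{\log^*t}=o(t_J)$ as $t\to\infty$. So (ii) and Markov's inequality give $\mathbb Q(H_J>t)\ge1/2$.

Define $\Lambda_0=0$ and $\Lambda_{k+1}=2J^3\rho^{-\Lambda_k}$. For large $J$, the numbers $x_k=J+\Lambda_k\log(1/\rho)$ satisfy $x_{k+1}\le e^{x_k}$. Hence $\log^*x_J\le J+\log^*J$, and $\Lambda_J\le t$ for large $t$. Thus $H_0\le\Lambda_0$ always, while $H_J>\Lambda_J$ with probability at least $1/2$. Some $k<J$ must therefore satisfy
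$$\mathbb Q(H_k\le\Lambda_k,\ H_{k+1}>\Lambda_{k+1})\ge\frac1{2J}.\tag{14}$$
We add the block $(t_k,t_{k+1}]$, and no other slot of this window, to $A$.

Up to time $t_{k+1}$, the laws of the observations under $\mathbb P_A$ and $\mathbb Q$ differ only in the $H_k$ uses of $r_n$ in $(t,t_k]$. Each such use contributes a likelihood ratio of at least $\rho$. So the event in (14) has $\mathbb P_A$-probability at least $\rho^{\Lambda_k}/(2J)$, and
$$\mathbb E_A[H_J]\ge\Lambda_{k+1}\,\rho^{\Lambda_k}/(2J)=J^2.$$
Later choices of $A$ do not affect this bound. The window increases $\log t$ by only $J\log(1+\beta)$, and $J\to\infty$. Along the ends of the windows, the expected number of uses of $r_n$ divided by $\log T$ therefore tends to infinity.

It remains to check that $A$ is sparse. A chosen block with left endpoint $x$ has at most $\beta x+1\le2\beta x$ slots. Each window at least doubles the time, so the chosen left endpoints below any $t$ sum to at most $4t$. Hence $|A\cap[1,t]|\le8\beta t=\delta t/2$. This contradicts (i), and we have proved the following.

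**Theorem 3.** *Let $r_{n-1}>0$, $\delta\in(0,1]$ and $\kappa=(1+\delta/16)^{1/4}$. No policy satisfies (13) with a finite $K$ for all $T$ and all channels, even if only channels with independent slots that do not depend on the transmitter are considered. In particular, the burst term in the bound on $R_\theta$ in Theorem 1 cannot be replaced by $K(1+\mathbb E\sigma_\delta(T))$ for any $\delta>0$.*

Theorems 1 and 3 together show that, for small fixed $\delta$ and subject to logarithmic regret, the price of a burst of size $\sigma$ is $\sigma\,e^{\Theta(\log^*\sigma)}$.

### C. The mixing condition

Keep $p^\pm$ and $\theta^\pm$ as above, and let $0<\omega<(p^+-r_{n-1})/2$. For each integer $u$, draw an independent length $L_u\ge0$ with $\mathbb P(L_u\ge l)=\omega/l^2$ for $l\ge1$, and let a fade cover the slots $u,\dots,u+L_u-1$. Given the fades, slots are independent. Rate $r_n$ succeeds with probability $p^-$ in covered slots and $p^+$ elsewhere, and the lower rates always succeed.

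This channel is stationary. A slot is covered with probability at most $2\omega$, so its mean vector satisfies $\theta_n>r_{n-1}$, and $C(\theta)=0$.

Delete all fades that start at or before $t$. The states after $t$ then become independent of the original past. The states from $t+k$ on are altered with probability at most $\sum_{l>k}\omega/l^2\le\omega/k$. Hence $\alpha(k)\le2\omega/k$.

On the other hand, a single fade covers all of the slots $1,\dots,t$ with probability at least $1-e^{-\omega/t}\ge\omega/(2t)$. Given this event, those slots follow the i.i.d. channel $\theta^-$. Let $q_t$ be the probability that a given policy avoids $r_n$ in slot $t$ on that i.i.d. channel. Then, on the fading channel,
$$R_\theta(T)\ge(\theta_n-r_{n-1})\frac\omega2\sum_{t\le T}\frac{q_t}t.$$
If the policy has sublinear regret on $\theta^-$, the averages of $q_t$ tend to $1$. Summation by parts then shows that the last sum is $(1+o(1))\log T$. This gives our last result.

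**Theorem 4.** *Let $r_{n-1}>0$. There is a stationary channel with $\alpha(k)=O(1/k)$ and $C(\theta)=0$ on which $R_\theta(T)=\Omega(\log T)$ for every policy that has sublinear regret on i.i.d. channels. Hence no policy satisfies Corollary 1(b) with $a=1$.*

## VI. Conclusion

The optimal i.i.d. regret constant for link rate selection can be attained from the success frequencies alone. RAR attains it on deterministic, correlated and jammed channels, with $O(n)$ storage and no knowledge of the dependence. A burst of size $\sigma$ costs $\sigma\,e^{\Theta(\log^*\sigma)}$, and the mixing exponent $1$ is the exact threshold for the guarantee in expectation.

Two questions remain open. Theorems 3 and 4 concern the regret $R_\theta$ of [1], and the throughput regret $G$ may allow a smaller burst term. Also, the accuracy parameter $b_s$ grows very slowly, so the constant $K$ is large. We do not know the best trade-off between this constant and the price of a burst.
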